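# On the Exact Number of Proxies for the Generic Identification of a Linear Gaussian Causal Effect under Measurement and Selection Biases

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a Gaussian linear Structural Equation Model (SEM) with k unobserved confounders. These are measured by proxies that have independent errors and no direct effect on the outcome. A unit is recorded with a probability that is an arbitrary unknown function of r noisy linear scores. The scores may depend on every variable, including the outcome and the confounders. The numbers k and r are known, and no population data are available. We determine exactly for which numbers of proxies the causal effect is identified for almost all parameter values. The answer is the positivity of one integer, together with a complete list of the identified cases in which that integer is zero. The same criterion holds for unrecorded scores, provided that the selected scores have no independent Gaussian component. For recorded scores we also give a closed formula, valid under a checkable rank condition. It contains Adamo's effect restoration formula and allows selection on the outcome.

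**Keywords:** causal effect; measurement bias; selection bias; proxy variable; Ledermann bound; tax audit.

## 1. Introduction

The effect of a tax audit on later declarations is confounded by the true turnover, which is seen only through proxies. The data are also selected, first by the audit rule and then by the taxpayers who stop reporting. Adamo [1] treats the two biases together. His Theorem S–KP shows that the effect restoration formula of Kuroki and Pearl [2] remains valid when all covariances are conditioned on the selection variable S.

That theorem concerns one confounder U. It requires S ⫫ Y | {X,U} and S ⫫ W | U, where X is the treatment, Y is the outcome and W is a designated proxy. These requirements fail when a taxpayer leaves because of the outcome itself, or when the agency uses all its indicators in the audit rule.

In this work we remove both requirements, allow any number of confounders and of selection scores, and find the exact price in proxies for generic identification.

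Section 2 reviews earlier results and specifies the model. Section 3 proves a closed formula and then the main theorem. Section 4 gives an example and states the limits of the results.

## 2. Materials and Methods

### 2.1 Previous works

Without selection, two proxies identify the effect under one confounder [2]. Cai and Kuroki [3] already give the formula, which they attribute to earlier work of Kuroki. Miao, Geng and Tchetgen Tchetgen [4] give a nonparametric version. Xie and colleagues [5] give a determinant formula that uses 2k proxies for k confounders.

The classical correction for selection in linear models is due to Pearson and Lawley [6]. It uses the invariance of the regression on the selection variables, as we do, but it needs their population covariance.

The works closest to ours are [1] and [3]. The criteria of [3] are sufficient conditions for a single selection variable restricted to an interval. When latent variables are also present, they rely on zeros in the population covariance or concentration matrix of the observed variables, possibly given covariates. Our model generically has no such zeros.

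Three other lines of work address related questions:

- Dai and colleagues [7] characterize the covariance ranks that survive linear selection, for the purpose of causal discovery.
- Li and colleagues [8] use proxies under outcome-dependent sampling of a binary outcome, with restrictions on how sampling depends on the treatment.
- Qiu and colleagues [9] treat broad classes of selection rules, assuming that there is no unobserved confounding.

Our criterion is an analogue of the Ledermann bound of factor analysis [10], strictly below which Bekker and ten Berge [11] proved generic global identification. Their result covers neither selection nor causal arcs between observed variables.

Our passage from tangent spaces to global uniqueness follows an idea of Connelly in rigidity theory [12]. Similar arguments are used for tensors [13].

### 2.2 This contribution

Suppose that a proxies may affect the treatment and that b proxies do not. Put n = a+b+2, m = max(n−k, 0) and

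$$\delta=\frac{m(m+1)-r(r+1)}{2}-n-\min(a+1,m). \tag{1}$$

Theorem 2 concerns the model of Section 2.3 with recorded scores. It shows that the effect is identified for almost all parameters and every selection rule **if and only if** either δ > 0, or

$$(a,b,k,r)=(1,1,1,0),\quad (0,3,2,0),\quad\text{or}\quad (a,2,1,a+1)\ \text{ with } a\ge 0. \tag{2}$$

All the cases in (2) have δ = 0.

Theorem 1 is a closed formula that needs no genericity, only a rank condition on observable quantities. The formula of Theorem S–KP is a special case of it.

### 2.3 Mathematical and probabilistic tools

Fix integers a, b, r ≥ 0 and k ≥ 1. The variables are U ~ N(0, I_k), Z ∈ ℝ^a, W ∈ ℝ^b, the scalars X and Y, and S ∈ ℝ^r. Write O = (Z,W,X,Y) ∈ ℝ^n. Omitting the unknown intercepts, the SEM is

$$\begin{cases} Z=\Lambda_ZU+\Xi_Z\\ W=\Lambda_WU+\Xi_W\\ X=\beta^{T}Z+\lambda_X^{T}U+\Xi_X\\ Y=\tau X+\lambda_Y^{T}U+\Xi_Y\\ S=GO+G_UU+\Xi_S .\end{cases} \tag{3}$$

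The vector U, the vector Ξ_S and the n scalar disturbances of O are Gaussian and mutually independent. The scalar disturbances have variances d_i > 0. The covariance of Ξ_S is arbitrary, provided that Γ = Var[S] is invertible. The total causal effect of X on Y is τ.

Given all the variables, a unit is recorded with probability π(S). The *rule* π: ℝ^r → [0,1] is any unknown measurable function with E[π(S)] > 0. Unless stated otherwise, the recorded variables are (O,S), as in [1].

Let Σ = Var[O] and B = Cov[O,S]Γ⁻¹. Then

$$O=\mu+BS+R,\qquad R\sim N(0,\Psi),\qquad \Psi=\Sigma-B\Gamma B^{T}, \tag{4}$$

with R independent of S. Selection changes only the law of S, so (4) also describes the selected population, with the same B and Ψ.

Let e_i be the coordinate vectors of ℝ^n, and put

$$v_Y=e_Y,\qquad v_X=e_X+\tau e_Y,\qquad v_{Z_j}=e_{Z_j}+\beta_jv_X,\qquad v_{W_j}=e_{W_j}.$$

These vectors form a basis of ℝ^n. The n×k matrix L = Cov[O,U] is unrestricted. With θ = (τ, β, d, L), we have

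$$\Sigma(\theta)=LL^{T}+\Sigma_0,\qquad \Sigma_0=\sum_i d_i\,v_iv_i^{T}. \tag{5}$$

We also write $\bar u=d_Xv_X+\sum_j\beta_jd_{Z_j}v_{Z_j}$. Primes denote the quantities of a second model. "Almost all" and "generic" refer to Lebesgue measure.

## 3. Results

### 3.1 Effect restoration with selection on the outcome

**Definition 1 (identification)**

A value τ′ is *compatible* with a model if some model with the same (a,b,k,r), with any parameters and any rule, has effect τ′ and gives the same law of the recorded data. The effect is *identified* if τ is the only compatible value.

**Definition 2 (proper selection)**

Selection is *proper* if no invertible linear change of the scores makes one of them, in the selected population, Gaussian and independent of the others.

For r = 1, this says that the selected score is not Gaussian. If selection is not proper, then {π > 0} is a union of parallel lines up to a null set. Hence selection is proper whenever π has bounded support, or every score must pass a cut-off.

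Given (θ,B), call θ′ a *rival* if

$$\Sigma(\theta')-\Sigma(\theta)=B\Delta B^{T}\quad\text{for some symmetric }\Delta. \tag{6}$$

**Lemma 1 (reduction to covariances)**

1. If two models give the same selected law of (O,S), then (6) holds.
2. The same is true if they give only the same selected law of O, provided that the first model has proper selection and rank B = r.
3. Suppose that (6) holds, Γ+Δ is positive definite and π has bounded support. Then some model with parameter θ′ gives the same selected law of (O,S).

*Proof*

1) The selected S has a density. So the regression (4) determines B and Ψ, and (6) holds with Δ = Γ′−Γ.

2) Let K and K_S be the selected cumulant generating functions of O and S. They are finite everywhere, and

$$K(t)=t^{T}\mu+t^{T}\Psi t/2+K_S(B^{T}t).$$

Let 𝒦 be the space of directions v for which ∂_vK is an affine function. It contains ker Bᵀ.

Suppose that v ∈ 𝒦 and s = Bᵀv ≠ 0. Since Bᵀ is onto, ∂_sK_S(t) = sᵀμ_S + sᵀCt, where μ_S and C are the selected mean and covariance of S. For all t with sᵀCt = 0, this gives

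$$K_S(t+\eta s)=K_S(t)+\eta\, s^{T}\mu_S+\eta^2 s^{T}Cs/2 .$$

Thus sᵀS is Gaussian and independent of r−1 complementary combinations of the scores. This contradicts proper selection, so 𝒦 = ker Bᵀ.

Now ker B′ᵀ is contained in 𝒦 and has dimension at least n−r. Hence col B′ = col B. The common selected covariance of O equals both Σ + B(C−Γ)Bᵀ and Σ′ + B′(C′−Γ′)B′ᵀ, and (6) follows.

3) In (4), keep μ, B, Ψ and the mean of S, and give S the covariance Γ+Δ. Then O has covariance Σ(θ′). Regressing S on O puts this law in the form (3), with G_U = 0.

Let φ and φ′ be the old and new densities of S. Take π′ = επφ/φ′, with ε > 0 so small that π′ ≤ 1. The selected laws then agree. ♦

Relation (6) involves B only through its column space. This is the column space of Cov[O,S] = ΣGᵀ + LG_Uᵀ, which is an invertible affine function of G. Therefore a property of (θ, col B) that holds for almost all (θ,B) holds for almost all parameters of (3).

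**Theorem 1 (closed formula)**

Let b = k. Write S = (S°, S\*), where the scores S° have zero coefficients on W and Y, and the s scores S\* are unrestricted. Let I = (X,Z), and let $B^*_I$ be the block of B with rows I and columns S\*. If

$$M=[\,\Psi_{IX},\ \Psi_{IW},\ B^*_I\,]$$

has full column rank, then for every rule

$$\tau=\big[(M^{T}M)^{-1}M^{T}\Psi_{IY}\big]_1 . \tag{7}$$

Suppose that a ≥ k+s, and fix any pattern of zeros in (G, G_U) under which the scores S\* can be assigned distinct parents in Z. Then the rank condition holds for almost all parameters with that pattern.

*Proof*

Let ρ be a linear combination of O that involves only the disturbances Ξ_W and Ξ_Y. It is uncorrelated with I and with S°. By (4),

$$\Psi_{I\rho}=-B^*_I\,\mathrm{Cov}[S^*,\rho]. \tag{8}$$

If tᵀΛ_W = 0 for some t ≠ 0, then (8) with ρ = tᵀW contradicts the rank condition. So Λ_W is invertible.

Put gᵀ = λ_YᵀΛ_W⁻¹ and ρ = Y − τX − gᵀW = Ξ_Y − gᵀΞ_W. Then (8) reads

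$$\Psi_{IY}=\tau\Psi_{IX}+\Psi_{IW}\,g-B^*_I\,\mathrm{Cov}[S^*,\rho],$$

which gives (7).

The minors of M are rational in the parameters, so one example proves the last claim. Take independent standard disturbances and W = U+Ξ_W. Take $S^*_j=Z_j+\Xi_{S_j}$ for j ≤ s, and $Z_{s+i}=U_i+\Xi_{Z_{s+i}}$ for i ≤ k. Set all other coefficients to zero. The columns of M are then nonzero multiples of distinct coordinate vectors. ♦

The conditions S ⫫ Y | {X,U} and S ⫫ W | U of [1] force the coefficients of S on Y and W to vanish, so they correspond to s = 0. With a = k = 1, formula (7) then becomes

$$\tau=\frac{\sigma_{XY.S}\,\sigma_{WZ.S}-\sigma_{YZ.S}\,\sigma_{WX.S}}{\sigma_{XX.S}\,\sigma_{WZ.S}-\sigma_{XZ.S}\,\sigma_{WX.S}} .$$

This is the formula of Theorem S–KP, with its partial covariances given X expanded.

Under the rank condition, (7) is a smooth function of the selected means and covariances. By the delta method, its sample version from independent recorded units is consistent and asymptotically normal.

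### 3.2 The quadratic forms of the model

For fixed B, consider the polynomial map F(θ,Γ) = Σ(θ) − BΓBᵀ, with values in the symmetric matrices. Its derivative does not depend on Γ. The derivatives with respect to L and Γ give the matrices

$$\dot LL^{T}+L\dot L^{T},\qquad -B\dot\Gamma B^{T}.$$

The derivatives with respect to d_i, β_j and τ are

$$v_iv_i^{T},\qquad d_{Z_j}\big(v_Xv_{Z_j}^{T}+v_{Z_j}v_X^{T}\big),\qquad e_Y\bar u^{T}+\bar u\,e_Y^{T}.$$

We use the trace inner product. A symmetric matrix q is orthogonal to all the derivatives in L exactly when qL = 0. It is then a symmetric bilinear form on V = ℝ^n/col L.

Let L have full rank, so that dim V = m. Denote by x, y, z_j, w_j, u and ℬ the images in V of v_X, v_Y, v_{Z_j}, v_{W_j}, ū and col B. Orthogonality to the remaining derivatives means:

- (Q1) q vanishes on ℬ × ℬ;
- (Q2) q(x,x) = q(y,y) = q(z_j,z_j) = q(w_j,w_j) = 0 and q(x,z_j) = 0, for all j;
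- (Q3) q(y,u) = 0.

Let 𝒩 be the space of forms satisfying (Q1)–(Q3). It is the orthogonal complement of the image of dF. Let 𝒩₀ be the space defined by (Q1) and (Q2) only. It is the corresponding complement when τ is held fixed.

A *configuration* consists of:

- n vectors x, y, z_j, w_j that span ℝ^m;
- r further vectors, whose span is ℬ;
- coefficients γ₀ > 0 and γ_j, with u = γ₀x + Σγ_jz_j.

Every configuration comes from some (θ,B). Indeed, choose d and β to match the γ's, let col L be the kernel of the linear map that sends the v_i to the n vectors, and lift the r vectors. For properties invariant under changes of basis of V, generic configurations correspond in this way to generic (θ,B).

**Lemma 2 (dimension count)**

For a generic configuration, dim 𝒩 = max(δ,0) and dim 𝒩₀ = max(δ+1,0). Moreover, δ ≥ 0 implies m ≥ 3 and r ≤ m−2.

*Proof*

Requiring q(v,v) = 0 at a generic point v lowers the dimension of any nonzero space of forms by one.

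If m ≤ 2 or r ≥ m−1, the forms satisfying (Q1) make up a space of dimension at most n. The n generic points in (Q2) then give 𝒩₀ = 0. In these cases (1) gives δ < 0.

Assume now that m ≥ 3 and r ≤ m−2. In each of two cases we single out ν *free points*. We define spaces ℒ and ℒ₀ like 𝒩 and 𝒩₀, but without the conditions q(v,v) = 0 at the free points, and show that

$$\dim\mathcal L=\delta+\nu,\qquad \dim\mathcal L_0=\delta+\nu+1. \tag{9}$$

The lemma then follows by imposing the ν generic free points.

*Case b < k.* Here m ≤ a+1, so x and the z_j span V. The conditions on x say that q(x,·) = 0. We therefore work in V/ℝx, where u is generic independently of the z_j.

The free points are the z_j and the w_j, so ν = n−2. The forms on V/ℝx that satisfy (Q1) have dimension [m(m−1) − r(r+1)]/2 = δ+n.

If y ∉ ℬ in this quotient, then q(y,·) ranges over all linear forms. To see this, take q = ℓf, where ℓ and f are linear forms, ℓ(ℬ) = 0 and ℓ(y) ≠ 0. Hence (9) holds whenever, modulo x, we have dim ℬ = r, y ∉ ℬ and u ∉ ℝy.

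*Case b ≥ k.* Here m ≥ a+2. The free points are the w_j, so ν = b. A generic configuration has the following property:

> (P) dim ℬ = r and x ∉ ℬ. The vectors x, y, z_1, …, z_a are linearly independent. Each pair (x, z_j), and the pair (y,u), is linearly independent modulo ℬ.

Let p: V → V/ℬ be the projection, and fix an inner product on V/ℬ. For any linear map f: V → V/ℬ, the form

$$q(v,\tilde v)=\langle pv,f\tilde v\rangle+\langle p\tilde v,fv\rangle$$

satisfies (Q1).

Under (P), choose f(x) to prescribe q(x,x). Then choose each f(z_j) to prescribe q(z_j,z_j) and q(x,z_j). Finally choose f(y) to prescribe q(y,y) and q(y,u). These 2a+3 conditions are therefore independent on the space defined by (Q1). That space has dimension [m(m+1) − r(r+1)]/2, which gives (9). ♦

We record that, for r = m−2, formula (1) gives δ < 0 if b < k, and δ = b−2k if b ≥ k.

**Lemma 3 (a special configuration)**

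Let δ ≥ 0, m ≥ 4 and (b,k) ≠ (2,1). There are a configuration satisfying (9) and a nonzero form Ω ∈ 𝒩 such that dim 𝒩 = max(δ,1), dim 𝒩₀ = δ+1, and the following hold.

1. If b < k, then x and the z_j span V, Ω(u,u) ≠ 0, and Ω(y,z_j) ≠ 0 for some j.
2. If b ≥ k, then Ω has rank h = min(m, 2(m−r)).
3. If b ≥ k ≥ 2 and δ = 0, then Ω(w₁,w₂) ≠ 0, and the n−2 vectors other than w₁ and w₂ span V. Also, any b−1 of the functionals q ↦ q(w_j,w_j) are linearly independent on ℒ.

*Proof*

We first choose everything except the free points, together with an indefinite form Ω ∈ ℒ of rank at least 3. In this proof, t_i and e_i denote coordinates and coordinate vectors.

*Case b < k.* Here r ≤ m−3. Take V = ℝx ⊕ ℝ^{m−1}, and

$$\Omega=t_1t_3+t_2^2,\qquad y=e_1,\qquad u=x+e_2 .$$

Let ℬ be an r-dimensional subspace of {t₁ = t₂ = 0} in ℝ^{m−1}. The free points will be chosen in ℝ^{m−1} so that the z_j span it. Then u has the required form.

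*Case b ≥ k.* Put c = m−r ≥ 2, so that h ≥ 4. Take

$$\Omega=\sum_{i=1}^{h}t_i\,t_{h+1-i},\qquad \mathcal B=\{t_1=\dots=t_c=0\},\qquad x=e_1 .$$

Since h ≤ 2c, the form Ω satisfies (Q1). We choose y, the z_j and u so that (P) holds and Ω ∈ ℒ.

- If a = 0, take y = e₂ and u = x.

- If a ≥ 1 and c = 2, then b ≥ 2k. Since (b,k) ≠ (2,1), we have b ≥ k+2. The form Ω vanishes on the subspace {t₃ = t₄ = 0}, whose dimension is m−2 ≥ a+2. Take y and the z_j generic in this subspace, and u = x.

- If a ≥ 1 and c ≥ 3, consider the hyperplane x^⊥ = {t_h = 0}. Its isotropic vectors outside ℬ+ℝx span it. For h = 4 we have m = 4, and e₂, e₃, e₁+e₂ suffice. For h ≥ 5, the restriction of Ω is indefinite of rank at least 3, so its zero set is not covered by two proper subspaces (see the next paragraph).

  Choose z₁ = e₂, z₂, …, z_a among these vectors, linearly independent together with x. Put u = x+z₁. Choose y with t_h = 1, t_{h−1} = −1 and t₃ ≠ 0, and adjust t₁ so that Ω(y,y) = 0. Then Ω(y,u) = 0 and y ∉ x^⊥, and (P) holds.

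We now choose the free points. An indefinite quadratic form of rank at least 3 is an irreducible polynomial that changes sign. Such a polynomial generates the ideal of its real zero set [14, Theorem 4.5.1]. So, given finitely many polynomials not divisible by Ω, there is a zero of Ω at which none of them vanishes.

Choose the free points one at a time among the zeros of Ω. For every subset of the earlier free points, require the new point to lower by one the dimension of the space of forms in ℒ vanishing on that subset, unless this space is already ℝΩ. Require the same for ℒ₀. By (9), we obtain the stated dimensions and the independence in 3.

We may also require each new point to avoid finitely many proper subspaces. In the first case, this makes the a ≥ m−1 points z_j span ℝ^{m−1}, which gives 1. In the second case, it gives Ω(w₁,w₂) ≠ 0. It also makes x, y, the z_j and w₃, …, w_b span V when k ≥ 2, because then n−2 ≥ m. ♦

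**Lemma 4 (rivals inherit the forms; compare [12])**

For almost all (θ,B), every form in 𝒩 is orthogonal to the image of dF at every rival θ′.

*Proof*

Fix B, and let 𝒴 be the complex Zariski closure of the image of F. It is irreducible, and its dimension is the generic rank of dF. For almost all (θ,Γ), the point F(θ,Γ) is therefore a smooth point of 𝒴, and the image of dF spans the tangent space there.

A rival satisfies F(θ′,Γ+Δ) = F(θ,Γ). Since F maps into 𝒴, the image of dF at the rival lies in that same tangent space. ♦

**Lemma 5 (two conditions for equal effects)**

Let y and u be linearly independent modulo ℬ. A rival has τ′ = τ in each of the following cases:

1. col L′ ⊆ col L + col B;
2. $d'_{W_j}=d_{W_j}$ for all j, and the block L′_W has rank k.

*Proof*

Put t = e_Y − τ′e_X − g. In case 1, take g = 0. In case 2, take g supported on W with L′ᵀt = 0. In both cases, (5) and (6) give

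$$(\Sigma_0-\Sigma_0')\,t\in\operatorname{col}L+\operatorname{col}B .$$

By direct computation, the left side is (d_Y − d′_Y)e_Y + (τ−τ′)ū. Hence (d_Y − d′_Y)y + (τ−τ′)u ∈ ℬ, and so τ = τ′. ♦

### 3.3 The exact number of proxies

**Theorem 2 (main theorem)**

Consider the SEM (3) with unrestricted score coefficients, and let δ be given by (1).

1. If δ > 0, or (a,b,k,r) is in the list (2), then τ is identified for almost all parameters and every rule.
2. If δ < 0, then the compatible values contain an open interval, for almost all parameters and every rule with bounded support.
3. Suppose that δ = 0 and (a,b,k,r) is not in (2). For almost all parameters and every rule, there are finitely many compatible values. On a nonempty open set of parameters, there are at least two for every rule with bounded support.

If only O is recorded, the same statements hold, provided that selection is assumed proper in part 1 and in the finiteness claim of part 3.

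*Proof*

By Lemma 1, it is enough to study rivals. When δ ≥ 0 we have r < n, so B generically has rank r, as Lemma 1.2 requires.

**Step 1: δ < 0.** By Lemma 2, 𝒩₀ = 0 generically. So F is a submersion even with τ held fixed. By the implicit function theorem, every τ′ near τ belongs to a point (θ′,Γ′) near (θ,Γ) with the same value of F. Lemma 1.3 gives part 2.

**Step 2: δ ≥ 0, with m = 3 or (b,k) = (2,1).** If m = 3, then

$$\delta=3-k-\min(a+1,3)-r(r+1)/2 .$$

So either (b,k) = (2,1), or (a,b,k,r) is (1,1,1,0) or (0,3,2,0). For (b,k) = (2,1), the inequality δ ≥ 0 means r ≤ a+1, and δ = 0 means r = a+1. The cases of this step with δ = 0 are thus exactly those in (2).

We prove identification in all the cases of this step. Since r ≤ m−2, the vectors y and u are generically independent modulo ℬ.

*The case (1,1,1,0)* follows from Theorem 1.

*The case (0,3,2,0).* Here Σ′ = Σ. Take the block of Σ with rows (W_j, X, Y) and columns (W₁, W₂, W₃), and subtract $d_{W_j}$ from its (W_j, W_j) entry. The result is a block of LLᵀ, so its determinant vanishes.

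This is a linear equation for $d_{W_j}$, and $d'_{W_j}$ satisfies the same equation. Its coefficient is, up to sign, a 2×2 minor of $\Sigma_{(X,Y),W}$, which is generically nonzero. Hence $d'_{W_j}=d_{W_j}$. The nonzero minor also shows that rank L′_W = 2. Lemma 5.2 applies.

*The case (b,k) = (2,1), r ≤ a+1.* Let J = (Z,X,Y). Generically, the (a+2)×(1+r) matrix [L_J, B_J] has full column rank, and both entries λ₁, λ₂ of L_W are nonzero.

Let ω ≠ 0 be any vector supported on W with L′ᵀω = 0. Multiplying (6) by ω and taking the rows J gives

$$L_J\,(L^{T}\omega)+B_J\,(\Delta B^{T}\omega)=0 .$$

So Lᵀω = 0 and ΔBᵀω = 0. Every such ω is therefore proportional to (λ₂, −λ₁), which forces L′_W ≠ 0. Moreover Σ′ω = Σω, which says that $d'_{W_j}\omega_j=d_{W_j}\omega_j$ for j = 1, 2. Lemma 5.2 applies.

In all the remaining cases, Lemma 3 is available.

**Step 3: δ > 0.** The equations defining 𝒩 are polynomial in the configuration. At the configuration of Lemma 3, 𝒩 has its generic dimension δ. By Cramer's rule, Ω extends to a member of 𝒩 that depends rationally on the configuration.

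So a generic configuration also has a form Ω ∈ 𝒩 with Ω(y,z_j) ≠ 0 for some j if b < k, and with rank at least h if b ≥ k. Let θ′ be a rival. By Lemma 4, Ω is orthogonal to the derivatives of F at θ′.

Suppose that b < k. We have $\Omega(v'_X,v'_X)=\Omega(v'_X,v'_{Z_j})=0$, and therefore

$$\Omega(e_X,e_{Z_j})+\tau'\,\Omega(e_Y,e_{Z_j})=0 .$$

The same equation holds for τ. Since Ω(x,·) = 0, the coefficient $\Omega(e_Y,e_{Z_j})$ equals Ω(y,z_j), which is nonzero for some j. Thus τ′ = τ.

Suppose that b ≥ k. Let ℓ₁, …, ℓ_c, with c = m−r, be a basis of the linear forms on V that vanish on ℬ. By (Q1), Ω = Σℓ_if_i for some linear forms f_i on V.

The row space of Ω lies in the span of the ℓ_i and f_i, whose dimension is at most h. As Ω has rank at least h, the row space equals this span and contains every ℓ_i. Since ΩL′ = 0, every ℓ_i annihilates L′. This says that col L′ ⊆ col L + col B, and Lemma 5.1 gives τ′ = τ. Part 1 is proved.

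**Step 4: δ = 0, finiteness.** By Lemma 2, 𝒩 ≠ 𝒩₀ generically. So ∂F/∂τ is not in the span of the other derivatives. Equivalently, dτ is a linear combination of the differentials of the entries of F.

For generic fixed B, the Jacobian criterion shows that τ is algebraic over the field generated by these entries. Thus τ satisfies a polynomial equation whose coefficients are polynomials in F, with leading coefficient not identically zero. Wherever this coefficient is nonzero, only finitely many values τ′ are possible.

**Step 5: δ = 0, failure of uniqueness.** We construct a point at which F folds over itself in a direction that changes τ.

First, b ≥ k now implies k ≥ 2. Indeed, let k = 1 ≤ b. If r = m−2, then δ = b−2, and the case b = 2 has been excluded. If r ≤ m−3, then

$$\delta\ge(3m-3)-(m+1)-(m-1)=m-3>0 .$$

Realize the configuration of Lemma 3 by a pair (θ,B). If b < k, take the columns of B in the span of the v_i with i ≠ Y. If b ≥ k, take them in the span of the v_i with i ≠ W₁, W₂. This is possible by the spanning statements of Lemma 3. Take Γ positive definite and so small that F(θ,Γ) is positive definite.

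At this point 𝒩 = 𝒩₀ = ℝΩ. So dF has a kernel vector $\kappa=(\dot\tau,\dot\beta,\dot d,\dot L,\dot\Gamma)$ with $\dot\tau=1$. Let E be the derivative of Σ₀ − BΓBᵀ along κ:

$$E=\sum_i\dot d_i\,v_iv_i^{T}+\sum_j\dot\beta_jd_{Z_j}\big(v_Xv_{Z_j}^{T}+v_{Z_j}v_X^{T}\big)+e_Y\bar u^{T}+\bar u\,e_Y^{T}-B\dot\Gamma B^{T}.$$

Since κ is in the kernel and ΩL = 0,

$$E=-\big(\dot LL^{T}+L\dot L^{T}\big),\qquad E\,\Omega\,E=L\,\big(\dot L^{T}\Omega\dot L\big)\,L^{T}. \tag{10}$$

We claim that EΩE ≠ 0. Let $v_i^*$ be the basis dual to the v_i.

If b < k, then $Ev_Y^*=\dot d_Yv_Y+\bar u$. Hence $\Omega(Ev_Y^*,Ev_Y^*)=\Omega(u,u)\ne0$.

If b ≥ k, then by (10) every q ∈ ℒ₀ satisfies

$$0=\operatorname{tr}(qE)=\sum_j\dot d_{W_j}\,q(w_j,w_j)+2q(y,u).$$

Taking q ∉ ℒ shows that the $\dot d_{W_j}$ are not all zero. They thus give a nontrivial relation on ℒ among b functionals, any b−1 of which are independent. So every $\dot d_{W_j}$ is nonzero. Since $Ev^*_{W_j}=\dot d_{W_j}v_{W_j}$, we obtain

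$$\Omega\big(Ev^*_{W_1},Ev^*_{W_2}\big)=\dot d_{W_1}\dot d_{W_2}\,\Omega(w_1,w_2)\neq0 .$$

This proves the claim, and (10) gives $\dot L^{T}\Omega\dot L\neq0$.

Put f = tr(ΩF). Its gradient vanishes at our point. Its second derivative along κ is $2\operatorname{tr}(\dot L^{T}\Omega\dot L)$ plus a term that involves neither L nor $\dot L$.

Replace $(L,\dot L)$ by $(LH^{-T},\dot LH)$, with H invertible. This preserves the configuration and the kernel equation. The trace becomes $\operatorname{tr}(\dot L^{T}\Omega\dot L\,HH^{T})$, which is not constant in H. We may therefore assume that d²f(κ,κ) ≠ 0. Call the resulting point ξ₀ = (θ,Γ).

Let F₁ be the orthogonal projection of F onto Ω^⊥. Since 𝒩₀ = ℝΩ, there is a space 𝒲 of directions with zero τ-component that dF maps isomorphically onto Ω^⊥. The implicit function theorem gives a curve

$$\xi(t)=\xi_0+t\kappa+\eta(t),\qquad \eta(t)\in\mathcal W,\qquad \eta(t)=O(t^2),$$

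along which F₁ is constant.

The function f(ξ(t)) has a nondegenerate critical point at t = 0. So it takes equal values at arbitrarily small t₁ < 0 < t₂, with nonzero derivative at t₂. Then F(ξ(t₁)) = F(ξ(t₂)), while the two effects differ by t₂−t₁.

At ξ(t₂), dF₁ is onto, and the tangent to the curve lies in its kernel and changes f. Hence dF is onto there. By the implicit function theorem, every triple (θ,Γ,B) near (ξ(t₁),B) has a partner (θ′,Γ′) near ξ(t₂), with the same value of F and a different effect.

For small t₁ and t₂, the variances are positive and Γ, Γ′ and Ψ are positive definite throughout. By (4), these triples come from models (3), and they depend continuously on the parameters of (3). They therefore define a nonempty open set of parameters. Lemma 1.3 completes part 3. ♦

### 3.4 Consequences for the audit problem

**Proposition 1**

Let k = b = 1, and let the r scores be unrestricted and recorded. The effect is identified for almost all parameters and every rule if and only if a ≥ r+1. In that case it is generically given by (7).

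*Proof*

Formula (1) gives δ = [a(a+1) − r(r+1)]/2 − 1. This is negative for a ≤ r, so Theorem 2.2 applies. For a ≥ r+1, apply Theorem 1. ♦

The audit model of [1] has the proxies Z₁, Z₂ and W. These same variables therefore support one completely unrestricted score. With I = (X,Z₁,Z₂), and whenever the denominator is nonzero,

$$\tau=\frac{\det[\,\Psi_{IY},\ \Psi_{IW},\ B_I\,]}{\det[\,\Psi_{IX},\ \Psi_{IW},\ B_I\,]}. \tag{11}$$

They do not support two unrestricted scores.

Proposition 1 of [1] asks for a group of proxies that the audit rule does not use. With more proxies, this is generically unnecessary. For example, (a,b,k,r) = (4,0,1,1) has δ = 3, although every proxy affects both the treatment and the selection.

## 4. Discussion

Consider the following SEM, in which U and all the disturbances are independent and standard Normal:

$$\begin{cases}Z_1=U+\Xi_{Z_1},\quad Z_2=U+\Xi_{Z_2},\quad W=U+\Xi_W\\ X=U+Z_1+\Xi_X\\ Y=X+U+\Xi_Y\\ S=Z_2-Z_1+Y+\Xi_S .\end{cases}$$

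The true effect is τ = 1. The score combines the gap Z₂−Z₁ used in [1] with the outcome, and Var[S] = 13. Table 1 lists the exact regression quantities, which are the same for every rule.

**Table 1:** Regression quantities of the example, multiplied by 13.

| Row of I | Ψ_IY | Ψ_IX | Ψ_IW | B_I |
|---|---|---|---|---|
| X | 27 | 29 | 5 | 7 |
| Z₁ | 19 | 18 | 4 | 3 |
| Z₂ | −5 | −2 | 1 | 4 |

Formula (11) gives 169/169 = 1. The assumptions of Theorem S–KP fail here, and its formula gives 1/2 with Z₁ and 4/3 with Z₂.

For a fixed total a+b, the integer δ is largest at a = 0. For m ≥ 1 it then equals [m(m−1) − r(r+1)]/2 − k − 1. Hence the least number of proxies that gives generic identification is

$$k+\sqrt{r^2+2k}+O(1),$$

uniformly in k and r. Table 2 gives exact values.

**Table 2:** Least number of proxies for generic identification.

| | r = 0 | r = 1 | r = 2 | r = 3 | r = 4 |
|---|---|---|---|---|---|
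| k = 1 | 2 | 2 | 3 | 4 | 5 |
| k = 2 | 3 | 4 | 5 | 5 | 6 |
| k = 3 | 5 | 5 | 6 | 7 | 7 |
| k = 10 | 14 | 14 | 14 | 15 | 16 |

### 4.1 Concluding remarks

Theorem 2 decides generic identification in the model (3) for every (a,b,k,r), including the boundary δ = 0. Its scope has three limits.

First, it is generic in the score coefficients. A prescribed pattern of zeros is a null set, so such patterns are covered only when Theorem 1 applies to them.

Second, the negative statements allow the second model to use any rule. If the rule is known to be a deterministic truncation of recorded variables, the Gaussian density can be extrapolated beyond the truncation [9,15], and those statements do not apply.

Third, we give an explicit estimator only in the setting of Theorem 1. Estimation over the whole identified range, and a complete criterion for every pattern of zeros, are left open.
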